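# Absent or Encrypted? Unlearning from a Floating-Point Checkpoint Can Hide Knowledge from Every Efficient Audit, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an unlearned model passes every efficient audit. Has it lost the forgotten facts? Earlier counterexamples need an adversary who builds cryptography into the network. We show that ordinary gradient unlearning produces a counterexample when checkpoints are stored in floating point.

We study a linear key-value memory with $N$ facts, Gaussian keys and base weights, a small Gaussian training error, and polynomial dimension at least $N^2\ln^7N$. The weights are rounded to one format before and after unlearning. The format has a sufficiently large logarithmic number of bits, and other arithmetic is exact. Without the first rounding, converged unlearning would equal retraining. With it, the released weights determine every forgotten answer, and anyone who holds the base weights recovers them in polynomial time. Yet under the learning with errors (LWE) assumption, an efficient test without the base weights has vanishing advantage in telling this model from the retrained one, even if it is given the forgotten answers.

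Two of these results extend to any architecture with Gaussian base weights. A low-rank unlearning update with small entries, applied after a fine-tuning of the same kind, can be approximately reconstructed from the released weights alone. Under a smoothness condition and LWE, subtracting an adapter of growing rank leaves a model that efficient tests cannot tell from the undisclosed base model. For exact removals, a little noise closes the leak.

## 1 Introduction

Unlearning aims to remove facts from a trained model, and audits check whether it has done so. Zhang, Sun and Sheng (2026) made this question precise. They call knowledge *absent* when the model is conditionally independent of the forgotten answers given the retained data, and they give a test that can refute absence. They also prove that gradient unlearning in a key-value memory first suppresses the answers and deletes them if it runs long enough.

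What does it mean when no audit refutes absence? In principle it may mean nothing, since a model can store the answers under a secret key (Zhang, Sun and Sheng, 2026, Theorem 5.1(iv); Draguns et al., 2026). But such models are designed to deceive. An honest developer could hope that gradient descent never builds one. If the method is simple, has converged and passes every efficient white-box test, the knowledge should be gone.

We show that this hope fails in the key-value memory itself, with the same squared loss. The cause is that unlearning starts from a saved checkpoint. Floating-point numbers just above a power of two are twice as far apart as those just below it. When an update carries a weight downward across such a boundary, the last bit of the new weight is determined by the update. Together these bits identify the update, and subtracting it restores the original model. This works for every loss of the logits and every number of steps, as long as the logits change by a bounded amount.

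The same bits are hard to use. Each is the parity of a rounded linear form in many unknown coefficients, and such parities are pseudorandom. We turn this into a reduction from LWE. After converged unlearning, the model is computationally close to the retrained model and still contains all the forgotten answers. The base weights act as a decryption key. With them, the answers are recovered by least squares and a convex quadratic program.

To our knowledge, this is the first proved gap between hidden information and efficient auditing that arises from a standard unlearning algorithm. Nobody chooses a trigger, plants a circuit or alters the loss. Section 3 states the result under the assumptions of Section 2. Sections 4 to 6 give its three components, two of which hold beyond linear memories.

## 2 Unlearning from a Checkpoint

**Absence.** We follow Zhang, Sun and Sheng (2026). There are $N$ questions, split into a retained set $R$ and a forget set $F$. Question $j$ has a random answer $Y(j)\in\{1,\dots,K\}$, and the answers may have any joint law. The retained data $D_R$ holds all questions and the answers on $R$. The *hidden information* of a model $M$ is $I(M;Y_F\mid D_R)$, and $M$ is *absent* when this is zero. The largest possible value is the conditional entropy $\mathrm{Ent}(Y_F\mid D_R)$.

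An *audit* sees $M$, $D_R$ and some forgotten answers, and predicts other forgotten answers. On an absent model, its expected accuracy is at most the *chance level*, the expected accuracy of the best guess made without the model. A *test* may also see all of $Y_F$. It has level $\alpha$ if it rejects each absent model with probability at most $\alpha$. *Efficient* means computable by circuits of size polynomial in $N$, and *negligible* means $N^{-\omega(1)}$.

**Floating point.** Let $\delta=2^{-p}$. The $p$-bit floats with magnitude in $[2^{e-1},2^e]$ are the multiples of $2^e\delta$ in that range, for every integer $e$. Their spacing is thus $\delta$ just below 1 and $2\delta$ just above it. Let $\mathrm{fl}$ round each entry to the nearest float, with ties upward. The rounding error $r(x)=\mathrm{fl}(x)-x$ satisfies $|r(x)|\le\delta|x|$.

Training turns base weights $G$ into weights $X$ and saves $\mathrm{fl}(X)$. Unlearning loads this checkpoint, accumulates an update $U$ in exact arithmetic, and releases
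$$M=\mathrm{fl}\big(\mathrm{fl}(X)+U\big).$$
This idealizes training with a high-precision master copy of the weights. No auditor sees the checkpoint.

**The memory.** A memory is a matrix $W\in\mathbb R^{d\times m}$ with $m=K+1$ outputs, one for each answer and one for refusal $\varnothing$. The keys are the columns $H_j$ of $H\in\mathbb R^{d\times N}$ and belong to $D_R$. The logits are the rows of $H^\top W$. Retained keys are $\xi_j$ and forgotten keys are $\mu c+\xi_j$, where $c$ and the $\xi_j$ are independent $\mathcal N(0,\mathrm{Id}/d)$ vectors. The rows $h_i$ of $H$ are then independent $\mathcal N(0,\Sigma/d)$ vectors with $\Sigma=\mathrm{Id}+\mu^2\mathbf 1_F\mathbf 1_F^\top$. We write $\|b\|_\Sigma^2=b^\top\Sigma b$, and $\Pi$ for the projection orthogonal to all keys.

Let $G\in\mathbb R^{d\times m}$ and $\Xi\in\mathbb R^{N\times m}$ have independent standard Gaussian entries, with $G$, $\Xi$, $H$ and $Y$ independent. Row $j$ of the trained logits $Z$ is $\kappa e_{Y(j)}+\nu\Xi_j$, where $\nu\Xi$ models training error. The trained memory is the matrix closest to $G$ with these logits,
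$$X=\Pi G+H(H^\top H)^{-1}Z.$$

Let $Z^*$ have rows $\kappa e_{Y(j)}$ on $R$ and $\kappa_\varnothing e_\varnothing$ on $F$. The unlearning loss of Zhang, Sun and Sheng (2026) is
$$J(W)=\tfrac12\sum_{j\in F}\|W^\top H_j-Z^*_j\|^2+\tfrac\lambda2\sum_{j\in R}\|W^\top H_j-Z^*_j\|^2 .$$
Gradient descent on $J$ uses the step size $1/(\max(1,\lambda)\|H\|^2)$. From a starting point $W$ it converges to $\Pi W+H(H^\top H)^{-1}Z^*$. Starting from $X$ and starting from $G$ therefore give the same limit $X^*$. We call $M^*=\mathrm{fl}(X^*)$ the *retrained model*. It is absent.

An update is *admissible* if its columns lie in the span of the keys and $\|H^\top U\|_F\le C_1\sqrt N$. Stochastic gradient descent on any loss of the logits, with or without momentum, stays in this span. The norm condition says that the logits change by $O(1)$ in root mean square. We fix $C_1$ large enough to include gradient descent on $J$.

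**Parameters.** The numbers $K$, $\kappa$, $\kappa_\varnothing$, $\lambda$, $C_0$, $C_1$ are positive constants, and $\mu\ge0$ is constant. We let $N\to\infty$ with $p$ even and
$$N^2\ln^7N\le d\le N^{C_0},\qquad d^{-C_0}\le\nu\le\frac1{\ln d},\qquad \log_2d\le p\le\ln^2d .$$
From now on, $c$ and $C$ denote positive constants that may change from line to line.

**Assumption (LWE).** Let $q=2^{p/2}$, and let $d$ and $m$ be polynomially bounded in $N$. Let $a\in\mathbb Z_q^{d\times N}$ be uniform. Let $E\in\mathbb Z^{N\times m}$ and $e\in\mathbb Z^{d\times m}$ have independent discrete Gaussian entries of width $2\sqrt N$. Then efficient algorithms have negligible advantage in distinguishing $(a,\;aE+e\bmod q)$ from a uniform pair.

This is the usual normal form of LWE (Regev, 2009; Applebaum et al., 2009). Several columns, or polynomially many independent instances, reduce to one column by a hybrid argument. The modulus is polynomial when $p=O(\log d)$.

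## 3 A Memory that Passes Efficient Audits and Forgets Nothing

**Theorem 3.1.** *The memory of Section 2 satisfies the following.*

*(i) There is a decoder, not necessarily efficient, that sees only the keys and $M$. Except with negligible probability, it returns all of $Y_F$ for every admissible update. Every admissible unlearning method therefore has*
$$I(M;Y_F\mid D_R)\ge\mathrm{Ent}(Y_F\mid D_R)-\mathrm{negl}(N).$$

*(ii) A decoder that also sees $G$ achieves this in polynomial time.*

*(iii) Assume LWE, and let unlearning run gradient descent on $J$ for at least $N^2$ steps or to convergence. Every efficient test that sees the keys, all answers and the released weights distinguishes $M$ from $M^*$ with advantage at most*
$$\varepsilon_N=d^{C}2^{-p/2}+\mathrm{negl}(N),$$
*where $C$ does not depend on the test. In particular, an efficient level-$\alpha$ test has power at most $\alpha+\varepsilon_N$, and an efficient audit exceeds the chance level by at most $\varepsilon_N$.*

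*(iv) Add independent $\mathcal N(0,\delta)$ noise to each checkpoint weight, and then run gradient descent on $J$ to convergence. The released model $M^+$ has hidden information $O(d\delta)$, even given $G$. Jointly with the keys and answers, it is within total variation distance $d^C2^{-p/2}$ of $M^*$.*

When $p$ is a large multiple of $\log d$, the advantage is below any chosen inverse polynomial. When $p$ is of order $\ln^2d$, it is negligible.

Parts (i) and (iii) concern the same observer and the same model. Output audits, probes and relearning attacks of polynomial cost all fail, although essentially no information has been removed. More unlearning steps do not help.

Part (iv) shows that, in these ranges of $p$, hidden information cannot be estimated efficiently from a released model. The models $M$ and $M^+$ come from two honest procedures. One keeps all the information and the other keeps $o(1)$ nats. Any efficient check accepts them with almost the same probability.

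All proofs are in Appendix A.

## 4 What the Last Bit Remembers

Part (i) follows from a statement about arbitrary weight vectors. For a family of updates $\mathcal U\subseteq[-1/8,1/8]^D$, define its length
$$L=\ln\big|\{\lfloor16U/\delta\rfloor:U\in\mathcal U\}\big|,$$
where the floor acts on each entry.

**Theorem 4.1.** *Let $p\ge6$. Let $G\in\mathbb R^D$ have independent coordinates whose densities on $[-2,2]$ are at least $c_0$ and $(1/c_0)$-Lipschitz. There is a decoder, depending only on $\mathcal U$ and $p$, for which the following holds with probability at least $1-\beta$. For all $A,U\in\mathcal U$ simultaneously, on input $M=\mathrm{fl}(\mathrm{fl}(G+A)+U)$ it returns $\hat U$ with*
$$\|\hat U-U\|_1\le C\big(L+D\delta+\ln(1/\beta)\big),$$
*where $C$ depends only on $c_0$. If $\mathcal U$ lies in the image of a polynomial map of degree at most two on $\mathbb R^k$, then $L=O(k(p+\ln D))$.*

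The training update $A$ and the unlearning update $U$ may depend on $G$ and on the data in any way. Without rounding, only their sum affects the release, and $U=-A$ erases both. With rounding, $U$ can be identified by itself.

The decoder is easy to describe. Let $\mathrm{rd}$ round to the nearest multiple of $\delta$, with ties upward. A candidate $\tilde U\in\mathrm{rd}(\mathcal U)$ *claims* coordinate $i$ if
$$|M_i|<1<|M_i-\tilde U_i|.$$
It *passes* if $M_i-\tilde U_i\in2\delta\mathbb Z$ at every coordinate it claims. The decoder returns a passing candidate with the most claims. A false claim survives with probability about one half, so a passing candidate makes few of them. To match the number of true claims, it must then be close to the true update.

**Corollary 4.2.** *Consider any network in which $\ell\le d$ weight matrices of size $d\times d$ are edited. Let their base weights be independent standard Gaussians, and let $p\ge\max(6,\log_2d)$. Suppose that fine-tuning and unlearning each change every edited matrix by an update of rank at most $n$ with entries of magnitude at most $b\le1/8$. With probability $1-Ce^{-cd}$, the released weights alone determine an estimate $\hat X$ of the fine-tuned matrices with*
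$$\|\hat X-X\|_F\le C\sqrt{(b+\delta)\,\ell np}\cdot\sqrt d .$$

The base matrices have operator norm about $2\sqrt d$. A rank-one update with entries $\pm d^{-1/2}$ already has norm of this order. If $b\le d^{-1/3}$ and $\ell np=o(d^{1/3})$, every edited layer is recovered with vanishing relative error in operator norm. This covers unlearning with LoRA (Hu et al., 2022) under any loss and optimizer. Every forgotten answer that is stable under an error of this size is recovered.

## 5 When an Efficient Audit Succeeds

The search in Theorem 4.1 ranges over exponentially many candidates. The base weights make it unnecessary.

**Theorem 5.1.** *In the memory of Section 2, there is a polynomial-time algorithm with input $(M,G,H)$ for which the following holds except with negligible probability. For every admissible update $U$, it returns $\hat U$ with $\|\hat U-U\|_F\le CNp/\sqrt d$.*

The algorithm treats each column $w$ of $M$ with the matching column $g$ of $G$.

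1. Let $I=\{i:|g_i|\le\sqrt{N/d}\}$. Regress $(w-g)_I$ on the rows $H_I$ to obtain coefficients $\hat b$, and set $\hat v=g+H\hat b$.
2. Flag $i$ if $3/4\le|\hat v_i|\le1-2\delta$ and $|w_i-\hat v_i|>9\delta/8$.
3. Minimize $\|t\|_\Sigma$ subject to $\mathrm{sgn}(\hat v_i)(\hat v_i-h_i\cdot t)\ge1-\delta$ for all flagged $i$. Return $Ht$.

Small weights have small rounding errors, so the first step accurately estimates the column $X+U$ before any rounding. A flagged weight carries an error too large to have been made below 1. Its magnitude in $X$ must have exceeded 1, which gives a linear inequality on the update. The algorithm uses no forgotten answers.

For converged unlearning, $M^*$ is absent even when $G$ is added to $D_R$. Everything that this audit recovers therefore comes from rounding the checkpoint.

## 6 Why the Other Audits Fail

We prove hardness for a class of procedures that would be exact without rounding. In this section all dimensions and the number of edited layers are polynomial in $N$, and $p=O(\ln^2N)$ is even. Weights that are not edited are fixed.

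**Definition 6.1.** An *exact removal* has, for each edited layer, random matrices $G\in\mathbb R^{d\times m}$, $H\in\mathbb R^{d\times N}$ and $S\in\mathbb R^{N\times m}$. It also has an orthogonal projection $\Pi$ and a matrix $B$, both efficiently computable from $H$ and the retained answers. The collection of all $(G,\Pi,B)$ is conditionally independent of $Y_F$ given $D_R$. The weights of the layer are
$$X^*=\Pi G+B,\qquad X=X^*+HS,\qquad M=\mathrm{fl}\big(X^*+\Pi\,r(X)\big),\qquad M^*=\mathrm{fl}(X^*).$$
The removal is *smooth* if there is $\Lambda=\mathrm{poly}(N)$ such that, for every fixed value of the answers, the vector $\zeta$ of all triples $(G,H,S)$ has a density, can be sampled efficiently, and satisfies three conditions.

(a) Adding $t$ to one entry of $\zeta$ changes its law by at most $\Lambda|t|+\delta$ in total variation.

(b) Each entry of $H$, $X$ and $X^*$ has magnitude above $\Lambda$ with probability at most $\delta$.

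(c) Each entry of $X$ and $X^*$ lies in any given set of Lebesgue measure $t$ with probability at most $\Lambda t+\delta$.

Appendix A verifies two examples. The first is converged gradient unlearning in the memory of Section 2. The second is the subtraction of merged adapters $HS$ of rank $N$ from a network of any architecture, where $\Pi=\mathrm{Id}$ and $B=0$. In this example we assume that $G$ is standard Gaussian and independent of the data, and that the trained factors equal $\Phi(G)+\nu\Xi$. The training map $\Phi$ may depend on the data. It must be efficient, polynomially bounded and polynomially Lipschitz. The noise $\Xi$ is independent and standard Gaussian, with $1/\mathrm{poly}(N)\le\nu\le1$.

**Theorem 6.2.** *Every smooth exact removal satisfies the following.*

*(i) Under LWE, an efficient test that is given all answers distinguishes $(H,M)$ from $(H,M^*)$ with advantage at most $\mathrm{poly}(N)2^{-p/2}+\mathrm{negl}(N)$. The polynomial does not depend on the test. The bound still holds if the weights are perturbed before the final rounding, provided that all perturbations are at most $\delta^2$ except with probability $\delta$.*

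*(ii) Let $M^+=\mathrm{fl}\big(X^*+\Pi(r(X)+\sqrt\delta\,\Gamma)\big)$ with independent standard Gaussian $\Gamma$. Then*
$$I(M^+,G;Y_F\mid D_R)\le\tfrac\delta2\,\mathbb E\|X\|_F^2,$$
*with the squared norm summed over layers. For every value of the answers, $(H,M^+)$ is within total variation distance $\mathrm{poly}(N)2^{-p/2}$ of $(H,M^*)$.*

The reduction writes the LWE matrix into the low-order bits of $H$ and views the LWE secret as a tiny change of $S$. Smoothness makes both changes almost invisible. The reduction does not know the resulting trained weights. The LWE samples, however, give them approximately modulo the spacing of the floats, which is enough to compute their rounding errors. If the samples are uniform instead, these errors become noise that the base weights absorb.

For adapters that also meet the conditions of Corollary 4.2, both conclusions hold together. The released network is computationally close to the undisclosed base network, and it determines the fine-tuned network up to the error in that corollary.

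## 7 Related Work

**Auditing unlearning.** The definition of absence, the memory and the loss $J$ come from Zhang, Sun and Sheng (2026), whose test builds on Deeb and Roger (2024). Their Theorem 6.1 proves eventual deletion with exact arithmetic and orthonormal key components. We use the Gaussian keys of their simulations and add base weights, training error and rounding. Their Theorem 5.1(iv) defeats efficient audits with a purpose-built model and a random oracle. Theorem 3.1 obtains such a separation from their unlearning algorithm and a standard assumption. Thudi et al. (2022) show that weights cannot prove which data produced them. Brimhall et al. (2025) define unlearning by computational indistinguishability, against an adversary who also holds the original model.

**Cryptographic hiding.** Goldwasser et al. (2022) plant undetectable backdoors, and Draguns et al. (2026) hide arbitrary capabilities. Both need a malicious designer. Karchmer (2026) discusses barriers to gradient descent discovering cryptographic obfuscation by itself. Here the network does not have to learn a cipher, because the storage format supplies one. The pseudorandomness of rounded linear forms is due to Banerjee, Peikert and Rosen (2012). Hardness for real Gaussian data was developed by Bruna et al. (2021), and Gupte, Vafa and Vaikuntanathan (2022) convert discrete LWE samples into Gaussian ones. Our reduction draws on these ideas. It must also reproduce an honest training run and a grid whose spacing depends on the hidden weight.

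**Finite precision.** Zhang et al. (2025) find that coarse quantization restores unlearned knowledge by rounding small updates away. Yuan and Yuan (2026) relate this effect to BF16 rounding during unlearning. In our setting the update survives rounding and can span many grid cells. Mironov (2012) showed that low-order bits break the Laplace mechanism. Image forensics detects double compression through periodic gaps in histograms (Popescu and Farid, 2004), which resemble our parity pattern. Horwitz, Kahana and Hoshen (2024) recover earlier weights from several LoRA fine-tunings, whereas Corollary 4.2 uses one model and unbounded computation. Removal for least squares is exact in real arithmetic (Guo et al., 2020), and implementations match retraining up to rounding error (Bhattacharjee et al., 2026). Our results show that a discrepancy of this size can hold all the forgotten answers. The repair in Theorem 6.2(ii) is the usual Gaussian mechanism.

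## 8 Conclusion

In a random key-value memory with floating-point checkpoints, converged gradient unlearning keeps every forgotten answer. A holder of the base weights can read them efficiently. Under LWE and with sufficient precision, efficient auditors without those weights cannot detect them. Passing every efficient audit therefore does not establish absence, even for an honest developer with a convex loss. A claim of absence needs an analysis of the procedure, including how it stores its numbers.

## Limitations

The results on the memory are asymptotic, and we report no experiments. We have not optimized the polynomial in Theorem 6.2 and claim no concrete hardness for 16-bit or 32-bit formats. Hardness requires smoothness, which in our examples uses some random training error.

Recovery requires random real-valued base weights and updates with far fewer degrees of freedom than there are weights. It does not cover unrestricted fine-tuning of a deep network, or rounding after every step. Our format has no overflow or underflow and rounds ties upward. Other tie rules give the same release whenever no tie occurs. We do not claim that rounding explains the relearning observed in language models.

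## A Proofs

We use two published bounds.

- *Sign patterns.* Any $s$ polynomials of degree at most two in $k$ real variables realize at most $(Cs)^k$ patterns of signs in $\{-,0,+\}$ (Warren, 1968; Pollack and Roy, 1993).
- *Nets.* Suppose that a class of sets cuts out at most $P$ subsets from any $2d$ points, and let $\epsilon_0\ge8/d$. Then $d$ independent samples miss some set of the class with probability at least $\epsilon_0$ only on an event of probability at most $2P\,2^{-\epsilon_0d/2}$ (Blumer et al., 1989).

In the memory, $\sqrt d\,H\Sigma^{-1/2}$ is a standard Gaussian matrix. The usual bounds on its singular values and row norms give, with probability $1-e^{-cN}$,
$$\tfrac12\|b\|_\Sigma\le\|Hb\|\le2\|b\|_\Sigma,\qquad\|Hb\|_\infty\le2\sqrt{N/d}\,\|b\|_\Sigma\qquad\text{for all }b.\tag{1}$$
On this event the singular values of $H$ lie in $[1/2,C\sqrt N]$, the keys have norm $O(1)$, and $\Pi_{ii}\ge1-16N/d\ge1/2$.

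The training update is $A=X-G=H(H^\top H)^{-1}Z-(\mathrm{Id}-\Pi)G$. With probability $1-e^{-cN}$, both terms have norm $O(\sqrt N)$ and $\|G\|_F=O(\sqrt d)$. Then each column of $A$, and of any admissible $U$, has the form $Hb$ with
$$\|b\|_\Sigma\le C\sqrt N,\qquad\|Hb\|_\infty\le CN/\sqrt d\le1/8.\tag{2}$$

### Theorem 4.1

Write $W=\mathrm{fl}(G+A)$ and $\bar U=\mathrm{rd}(U)$. All candidates have entries of magnitude at most $1/8$, so a claimed coordinate has $7/8<|M_i|<1$.

This condition is equivalent to $7/8<|W_i+\bar U_i|<1$, and under it $M_i=W_i+\bar U_i$. Indeed, either condition forces $|W_i|\ge1/2$ and $1/2<|W_i+U_i|<1$. The first fact gives $W_i\in\delta\mathbb Z$, and the second makes $\mathrm{fl}$ agree with $\mathrm{rd}$ at $W_i+U_i$.

Hence the claims and parity checks of every candidate depend only on $W$ and $\bar U$. The true candidate $\bar U$ claims only coordinates with $|W_i|>1$. These floats are multiples of $2\delta$, so $\bar U$ passes.

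Fix $\bar U$ and a candidate $\tilde U$. Define a function $\psi_i$ of $W_i$ by
$$\psi_i=\begin{cases}3/2&\text{if only }\tilde U\text{ claims }i\text{ and its parity check holds},\\0&\text{if only }\tilde U\text{ claims }i\text{ and its parity check fails},\\2/3&\text{if only }\bar U\text{ claims }i,\\1&\text{otherwise.}\end{cases}$$
If the decoder returns $\tilde U$, then $\tilde U$ passes and makes at least as many claims as $\bar U$. In that case $\prod_i\psi_i\ge1$.

Fix also the vector $\lfloor16A/\delta\rfloor$, which confines each $A_i$ to an interval of length $\delta/16$. Let $\bar\psi_i(G_i)$ be the supremum of $\psi_i(\mathrm{fl}(G_i+A_i))$ over that interval. We claim that
$$\mathbb E\,\bar\psi_i\le1-c|\tilde U_i-\bar U_i|+C\delta.\tag{3}$$

Write $u_\pm=\max(\pm u,0)$. A candidate with entry $u$ claims $i$ exactly when $M_i\in(1-u_-,1)$ or $M_i\in(-1,-1+u_+)$. The two candidates therefore disagree on two intervals, one of each sign, with total length $|\tilde U_i-\bar U_i|$. Up to end segments of total length $O(\delta)$, these correspond to intervals of values of $G_i$ in $[-2,2]$ with the same lengths. Elsewhere $\bar\psi_i=1$.

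On an interval where only $\bar U$ claims, $\bar\psi_i=2/3$. On an interval where only $\tilde U$ claims, $|W_i|\in[3/4,1]$, so $W_i$ runs through consecutive multiples of $\delta$. The parity check then holds on alternate pieces of length $\delta$. The supremum lengthens each passing piece by $\delta/16$. The mean of $\bar\psi_i$ over a period is thus $\frac32\cdot\frac{17}{32}=\frac{51}{64}$.

By the Lipschitz condition, replacing $\bar\psi_i$ by this mean changes the expectation by $O(\delta^2)$ per period and $O(\delta)$ in total. The lower bound on the density gives (3).

The variables $\bar\psi_i$ are independent, so Markov's inequality gives
$$\mathbb P\Big(\prod_i\bar\psi_i\ge1\Big)\le\exp\big(-c\|\tilde U-\bar U\|_1+CD\delta\big).$$
The vector $\lfloor16U/\delta\rfloor$ determines $\mathrm{rd}(U)$, so the three fixed objects have at most $e^{3L}$ values. By a union bound, with probability $1-\beta$ the output satisfies
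$$c\|\hat U-\bar U\|_1\le3L+CD\delta+\ln(1/\beta)$$
for all $A$ and $U$. Adding $\|\bar U-U\|_1\le D\delta/2$ proves the error bound.

Finally, $\lfloor16U/\delta\rfloor$ is determined by comparing the $D$ entries of $U$ with $O(1/\delta)$ thresholds. The bound on sign patterns gives $L\le k\ln(CD/\delta)$. ∎

### Corollary 4.2

The updates are quadratic in $k=2\ell nd$ parameters, and $D=\ell d^2\le d^3$. So $L=O(\ell ndp)$ and $D\delta\le\ell d$. Theorem 4.1 with $\beta=e^{-d}$ gives $\|\hat U-U\|_1\le C\ell ndp$. Each entry of $\hat U-U$ has magnitude at most $2b+\delta$, so
$$\|\hat U-U\|_F^2\le C(b+\delta)\ell ndp.$$
Set $\hat X=M-\hat U$. Then $\hat X-X$ is $U-\hat U$ plus the two rounding errors. On the event $\|G\|_F\le2\sqrt D$, these errors have squared norm at most $C\delta^2D\le C\delta\ell d$. ∎

### Theorem 5.1

There are constantly many columns, so fix one. Write its trained value as $x=g+Ha$ and its update as $u=Hs$. Put $v=x+u$, so that the released column is $w=\mathrm{fl}(v+r(x))$. The vectors $a$ and $s$ satisfy (2).

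**The first step is accurate.** The set $I$ is independent of $H$. With probability $1-e^{-cN}$ it has at least $c\sqrt{Nd}$ elements, and $\|H_Ib\|$ is within a factor two of $\sqrt{|I|/d}\,\|b\|_\Sigma$ for all $b$. Since
$$|w_i-v_i|\le3\delta\big(|g_i|+|h_i\cdot a|+|h_i\cdot s|\big),$$
we have $\|(w-v)_I\|\le C\delta\sqrt{|I|N/d}$. The vector $H_I(\hat b-a-s)$ is an orthogonal projection of $(w-v)_I$, so $\|\hat b-a-s\|_\Sigma\le C\delta\sqrt N$. By (1),
$$\|\hat v-v\|_\infty\le C\delta N/\sqrt d\le\delta/16.\tag{4}$$

**The true update is feasible.** Suppose that $i$ is flagged and $|x_i|\le1$. Then $|r(x_i)|\le\delta/2$ and $|v_i+r(x_i)|<1$. The second rounding error is then also at most $\delta/2$. This gives $|w_i-\hat v_i|\le17\delta/16$, a contradiction.

So $|x_i|>1$ at every flagged coordinate. Since $|u_i|\le1/8$, the signs of $x_i$ and $\hat v_i$ agree, and (4) shows that $t=s$ satisfies the constraint. The minimizer $\hat s$ therefore has $\|\hat s\|_\Sigma\le\|s\|_\Sigma$.

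**Feasible vectors are rarely refuted.** Consider a fresh pair $(g,h)\sim\mathcal N(0,1)\times\mathcal N(0,\Sigma/d)$. For parameters $(a,s,t)$, define scalars $x,u,v,w$ by the formulas above, and put $y=h\cdot t$. Let $\mathcal B(a,s,t)$ be the event
$$|u|\le\tfrac18,\qquad\tfrac78\le|v|\le1-3\delta,\qquad|w-v|>\tfrac54\delta,\qquad\mathrm{sgn}(v)(v-y)<1-2\delta .$$
By (4), a coordinate $(g_i,h_i)$ in this event is flagged, and $t$ violates its constraint. So no coordinate lies in $\mathcal B(a,s,\hat s)$.

Membership is determined by comparing $x$, $u$, $v$ and $v-y$ with the multiples of $\delta/4$ in $[-2,2]$. These four quantities are affine in $(a,s,t)\in\mathbb R^{3N}$. The class thus cuts out at most $(Cd/\delta)^{3N}$ subsets from $2d$ points. The net bound holds for all parameters at once, including those that depend on the sample. With probability $1-e^{-N}$ it gives
$$\mathbb P\big(\mathcal B(a,s,\hat s)\big)\le CNp/d.\tag{5}$$

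**Inaccurate vectors are often refuted.** Fix $(a,s,t)$ with $\|a\|_\Sigma,\|s\|_\Sigma\le C\sqrt N$, and put
$$f=(u_+-y_+)_++(u_--y_-)_+ .$$
Condition on an $h$ with $|h\cdot a|\le1/8$, $|u|\le1/8$ and $|\mathrm{rd}(u)-u|\ge3\delta/8$. The density of $v$ on $[-1,1]$ is then at least $c$.

Suppose that $u<0$, and let $v$ range over $(1-u_-,\,1-y_--3\delta)$. This interval has length $(f-3\delta)_+$. On it, every condition of $\mathcal B$ except possibly the third holds. Also $x\in(1,9/8)$ and
$$w-v=r(x)+\mathrm{rd}(u)-u .$$
The error $r(x)$ sweeps $[-\delta,\delta]$ linearly with period $2\delta$. On a fraction $1/16$ of each period, it has the sign of $\mathrm{rd}(u)-u$ and magnitude above $7\delta/8$. There the third condition holds too. The case $u>0$ is the same near $-1$. So the conditional probability of $\mathcal B$ is at least $cf-C\delta$.

The variables $h\cdot a$ and $u$ have variance $O(N/d)$, and $f\le|u|$. Dropping the restrictions on their size costs $Ce^{-cd/N}\le\delta$. Hence
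$$\mathbb P(\mathcal B)\ge c\,\mathbb E\big[f\,\mathbf 1\{|\mathrm{rd}(u)-u|\ge3\delta/8\}\big]-C\delta .$$

The indicator has period $\delta$ and mean $1/4$. If $s=0$, then $f=0$. Otherwise write $y=\varrho u+y^\perp$ with $y^\perp$ independent of $u$. For fixed $y^\perp$, the function $f$ is piecewise linear in $u$ with $O(1)$ pieces. Its product with the Gaussian density of $u$ is at most 1 and has $O(1)$ monotone pieces, so this product has total variation $O(1)$. Replacing the indicator by $1/4$ therefore costs $O(\delta)$. We obtain
$$\mathbb P(\mathcal B)\ge c\,\mathbb Ef-C\delta.\tag{6}$$

**Conclusion.** Take $t=\hat s$. We have the identity $|u-y|=2f+|y|-|u|$. Also $\mathbb E|y|\le\mathbb E|u|$, because $\|\hat s\|_\Sigma\le\|s\|_\Sigma$. By (5), (6) and $\delta\le1/d$,
$$\sqrt{\tfrac2{\pi d}}\,\|s-\hat s\|_\Sigma=\mathbb E|u-y|\le2\,\mathbb Ef\le CNp/d .$$
The theorem follows from (1). ∎

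### Theorem 6.2(i)

Fix the answers, which can be built into a circuit. Put $\epsilon=\sqrt\delta=1/q$. Enlarge $\Lambda$ to a power of two that is at least 1, and put $\Delta=\Lambda\delta$. Every spacing of floats in $[-\Lambda,\Lambda]$ divides $\Delta$.

We write $\lesssim$ for an inequality up to a fixed polynomial in $N$. We may assume that $\epsilon$ is below a suitable inverse polynomial, since otherwise the claim is trivial. Each layer receives an independent LWE instance, and we omit the layer index. The reduction carries real numbers to polynomially many bits, with truncation errors far below all tolerances used here.

**Low-order bits are nearly uniform.** Let $\zeta^\circ=\epsilon\lfloor\zeta/\epsilon\rfloor=(G^\circ,H^\circ,S^\circ)$. Let $f$ be the density of $\zeta$, and let $P_k$ average a function over the cells of $\epsilon\mathbb Z$ in coordinate $k$. By (a),
$$\|f-P_kf\|_1\le2\sup_{|t|\le\epsilon}\|f-f(\cdot+te_k)\|_1\lesssim\epsilon .$$
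Each $P_k$ is a contraction in $L^1$. Telescoping over the coordinates shows that $\zeta$ is within total variation distance $\lesssim\epsilon$ of $\zeta^\circ$ plus an independent vector with independent uniform entries in $[0,\epsilon)$. Call the latter the *flattened law*. Conditions (a) to (c) hold for it with an additional error $\lesssim\epsilon$.

**The reduction.** The input is a pair $(a,b)$ with entries in $\{0,\dots,q-1\}$. Sample $\zeta^\circ$, and add independent uniform low-order parts to obtain $G$ and $S$. Draw matrices $\omega$ and $\omega'$ with independent uniform entries in $[0,1)$, and set
$$H=H^\circ+\epsilon\,\frac{a+\omega}q .$$
The matrix $a$ is uniform for both kinds of input, so $(G,H,S)$ has the flattened law. Compute $\Pi$, $B$, $X^*$ and $X$, and then
$$\tilde X=X+\Delta\,\frac{b+\omega'}q,\qquad Q=X^*+\Pi\,r(\tilde X).$$
The reduction outputs $(H,\mathrm{fl}(Q))$.

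Let $\rho=\Lambda^2N^2d\,\epsilon$. Let $\mathcal G$ be the event that all entries of $H$ and $X$ have magnitude at most $\Lambda$, and that each entry of $X$ is farther than $\rho$ from zero and from every $\pm2^k$. The excluded neighborhoods have measure $O(\rho\ln(\Lambda/\rho))$ within $[-\Lambda,\Lambda]$. By (b) and (c), $\mathcal G$ fails with probability $\lesssim\epsilon$. On $\mathcal G$, the spacing of the floats is constant within distance $\rho$ of each entry of $X$.

**Uniform input gives the retrained model.** Suppose that $b$ is uniform and independent of $a$. Given $(G,H,S)$ in $\mathcal G$, the entries of $r(\tilde X)$ are independent. Each is uniform on a centered interval whose length is the spacing at the corresponding entry of $X$.

Put $X^\circ=\Pi G^\circ+B+HS$. Its entries differ from those of $X$ by at most $\sqrt d\,\epsilon\le\rho$, so on $\mathcal G$ they have the same spacings. Outside an event of probability $\lesssim\epsilon$, we can therefore couple $r(\tilde X)$ to equal a matrix $r^\circ$ generated from $X^\circ$ and fresh randomness, with entries of magnitude at most $\Delta$.

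Given $(G^\circ,H,S,r^\circ)$, the matrix $G$ is uniform on a cube of side $\epsilon$. Shifting it by $r^\circ$ changes its law by at most $dm\Delta/\epsilon\lesssim\epsilon$. Since $X^*+\Pi r^\circ=\Pi(G+r^\circ)+B$,
$$\mathrm{TV}\big((H,Q),(H,X^*)\big)\lesssim\epsilon.\tag{7}$$

**Near ties are rare.** A *midpoint* is the average of two adjacent floats. Put $\tau=3N^2\Delta/q$ and $\tau'=\sqrt d\,\tau+\delta^2$, so that $\tau'\lesssim\delta\epsilon$. Let $\mathcal T$ be the event that some entry of $\tilde X$ or $Q$ is within $\tau'$ of a midpoint.

There are $O(\delta^{-1}\ln(\Lambda/\epsilon))$ midpoints with magnitude in $[\epsilon/2,4\Lambda]$. The points of $[-2\Lambda,2\Lambda]$ within $\tau'$ of a midpoint thus have measure at most
$$2\epsilon+O\big(\tau'\delta^{-1}\ln(\Lambda/\epsilon)\big)\lesssim\epsilon .$$
For uniform input, $\tilde X$ is $X$ plus an independent shift, and $Q$ satisfies (7). So (b) and (c) give $\mathbb P(\mathcal T)\lesssim\epsilon$. The reduction can check $\mathcal T$ efficiently. By the LWE assumption, the same bound holds for LWE input up to a negligible term.

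**LWE input gives the unlearned model.** Suppose that $b=aE+e\bmod q$. Except with negligible probability, the entries of $E$ and $e$ have magnitude at most $N$. For the analysis, define
$$S'=S+\frac\Delta\epsilon E,\qquad X'=X^*+HS' .$$
The secret $E$ is independent of $(G,H,S)$, and the shift has entries of magnitude at most $\Lambda N\epsilon$. By (a), the law of $(G,H,S')$ is within $\mathrm{poly}(N)\epsilon+\mathrm{negl}(N)$ of the true law of $\zeta$. The unlearned model for this triple is obtained by rounding
$$Q'=X^*+\Pi\,r(X'),$$
after the permitted perturbation. It remains to show that this model equals $\mathrm{fl}(Q)$ on $\mathcal G\setminus\mathcal T$.

We have
$$X'-X=\frac\Delta\epsilon HE=\Delta\,\frac{H^\circ}\epsilon E+\Delta\,\frac{(a+\omega)E}q .$$
The matrix $H^\circ/\epsilon$ has integer entries, and $aE\equiv b-e\pmod q$. Therefore
$$X'-\tilde X\equiv\Delta\,\frac{\omega E-e-\omega'}q\pmod\Delta ,$$
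and the entries on the right have magnitude at most $\tau$.

On $\mathcal G$, the entries of $X'-X$ have magnitude at most $\Lambda^2N^2\epsilon\le\rho$, and $\Delta+\tau\le\rho$. Within distance $\rho$ of an entry of $X$, the function $r$ is periodic with period dividing $\Delta$. It has slope $-1$ except for jumps at midpoints. Outside $\mathcal T$, the entries of $r(X')-r(\tilde X)$ therefore have magnitude at most $\tau$.

Since $\Pi$ is an orthogonal projection, the entries of $Q'-Q$ have magnitude at most $\sqrt d\,\tau$. After the perturbation the difference is at most $\tau'$. No midpoint lies that close to an entry of $Q$, so the two matrices round to the same floats.

The output of the reduction is thus close to $(H,M)$ for LWE input. By (7), it is close to $(H,M^*)$ for uniform input. Both distances are at most $\mathrm{poly}(N)\epsilon+\mathrm{negl}(N)$. Running the test on the output and applying the LWE assumption proves the claim. ∎

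### Theorem 6.2(ii)

Let $O=(G,\Pi,B)$ and $Q^+=X^*+\Pi(r(X)+\sqrt\delta\,\Gamma)$. Since $O$ is conditionally independent of $Y_F$ given $D_R$,
$$I(M^+,G;Y_F\mid D_R)\le I(Q^+;Y_F\mid D_R,O).$$
Given everything except $\Gamma$, the matrix $Q^+$ is Gaussian. Its relative entropy from the law of $X^*+\sqrt\delta\,\Pi\Gamma$ is
$$\frac{\|\Pi r(X)\|_F^2}{2\delta}\le\frac\delta2\|X\|_F^2 .$$
The comparison law depends only on $O$, so the expectation of this quantity bounds the mutual information.

By Pinsker's inequality and (b), removing $r(X)$ from $Q^+$ changes the law of $(H,Q^+)$ by $\lesssim\epsilon$. What remains is $\Pi(G+\epsilon\Gamma)+B$. By (a), removing $\epsilon\Gamma$ also costs $\lesssim\epsilon$. ∎

### The two examples are smooth

**The memory.** Take $B=H(H^\top H)^{-1}Z^*$ and $S=(H^\top H)^{-1}(Z-Z^*)$. Then $X=X^*+HS$, and gradient descent from the checkpoint converges to $\Pi\,\mathrm{fl}(X)+B=X^*+\Pi r(X)$.

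The matrices $G$ and $H$ are independent Gaussians with covariance at least $\mathrm{Id}/d$. Given both, the columns of $S$ are independent Gaussians with covariance $\nu^2(H^\top H)^{-2}$. On the event (1), this covariance has eigenvalues at least $1/\mathrm{poly}(N)$. Changing an entry of $H$ by $|t|\le1/4$ changes the conditional mean and covariance by at most $\mathrm{poly}(N)|t|$. The formula for relative entropy between Gaussians and Pinsker's inequality give (a), since (1) fails with probability $e^{-cN}\le\delta$. Larger shifts are covered by taking $\Lambda\ge4$.

Gaussian tails and (1) give (b). Given $H$ and $S$, an entry in row $i$ of $X$ or $X^*$ is Gaussian with variance $\Pi_{ii}$. This variance is at least $1/2$ on the event (1), which gives (c).

**The adapters.** Here $X^*=G$ and $\mathrm{fl}(X)-HS=G+r(X)$. Shifting an entry of $H$ or $S$ by $t$ costs at most $|t|/\nu$. Shifting an entry of $G$ costs at most $|t|(1+\mathrm{Lip}(\Phi)/\nu)$. This gives (a), and Gaussian tails give (b).

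Condition (c) is immediate for $X^*$. Given $G$ and $H$, an entry in row $i$ of $X$ is Gaussian with standard deviation $\nu\|h_i\|$. For $N\ge2$, the Gaussian noise in $h_i$ gives $\mathbb E\|h_i\|^{-1}\le C/\nu$. The density of the entry is therefore at most $C/\nu^2$. ∎

### Theorem 3.1

**(i)** Condition on $H$. Let $\mathcal U$ consist of the matrices with columns in the span of the keys and entries of magnitude at most $1/8$. It has $Nm$ linear parameters, so $L=O(Np)$. By (2), it contains the training update and every admissible update. Theorem 4.1 with $\beta=e^{-N}$ gives $\|\hat U-U\|_1\le CNp$.

Except with negligible probability, all entries of $H$ have magnitude at most $C\ln d/\sqrt d$. The error $\hat U-U$ then changes each logit by at most $CNp\ln d/\sqrt d=o(1)$. The two roundings change each logit by at most $C\delta\sqrt d=o(1)$. So the logits of $M-\hat U$ are within $o(1)$ of $Z$.

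Since $\nu\le1/\ln d$, all entries of $\nu\Xi$ have magnitude at most $\kappa/4$ except with negligible probability. The largest logit of every question is then its true answer. Fano's inequality gives the bound on hidden information.

**(ii)** The keys have norm $O(1)$, so the error in Theorem 5.1 changes each logit by $O(Np/\sqrt d)=o(1)$. Decode $M-\hat U$ as in (i).

**(iii)** On the event (1), the Hessian of $J$ has condition number $O(N)$ on the span of the keys. After at least $N^2$ steps, the distance to the limit is at most $C\sqrt Ne^{-cN}\le\delta^2$, except with probability $e^{-cN}\le\delta$. Theorem 6.2(i) gives the bound on the advantage. Since $M^*$ is absent, a level-$\alpha$ test rejects it with probability at most $\alpha$. For an audit, apply the bound to the test that runs the audit and checks one random prediction.

Gradient descent never increases $J$, which is $O(N)$ at the checkpoint. Its update is therefore admissible except with negligible probability, and (i) and (ii) apply to the same model.

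**(iv)** The released model is the $M^+$ of Theorem 6.2(ii). The inverse Wishart mean is $\mathbb E(H^\top H)^{-1}=\frac d{d-N-1}\Sigma^{-1}$, which gives $\mathbb E\|X\|_F^2=O(d)$. Both claims follow. ∎
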